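# Contextual Bandits with Knapsacks from Few Audits of the Total Cost, with Application to Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual bandits with knapsacks [CBwK], only the total cost is constrained, yet known strategies observe the cost of every round. In applications to fairness, this observation discloses the group of each person served. We ask how many times the learner must look at the costs when each look, called an audit, reveals only their running total. We consider signed costs that are linear in $p$ features. Our target is the guarantee that Chzhen, Giraud, Li, and Stoltz (2023) obtained with full feedback: hard constraints as small as $A\sqrt T$, and regret of order $(1+\|\lambda^\star\|)A\sqrt T$, where $\lambda^\star$ is the unknown optimal dual variable. For $A$ between a poly-logarithm and a small power of $T$, we show that
$$
\Theta\left(p\,\log\frac{\log T}{\log A}\;+\;p\,\frac{\log(1+\|\lambda^\star\|)}{\log A}\right)
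$$
audits are sufficient and, in the worst case, necessary. For poly-logarithmic $A$, this ranges from $p\log\log T$ to $p\log T/\log\log T$. The second term is the price of not knowing the scale of $\lambda^\star$. Up to the factor $p$, it persists when audits list all past costs. Hence the $\log\log T$ batches that suffice for stochastic bandits do not suffice under small constraints.

## 1 Setting, related work, and main contributions

We study CBwK with hidden costs. In each round, the learner sees a context, picks an action, and sees a reward. A signed cost vector is incurred but not shown. At times of its choosing, the learner may request the sum of all costs incurred so far. No null-cost action is assumed. Box A gives the protocol.

> **Box A: CBwK with audits**
>
> **Known:** finite action set $\mathcal A$; context set $\mathcal X$; horizon $T$; average constraints $B\in[0,1]^d$.
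>
> **Unknown:** context distribution $\nu$; mean rewards $r(x,a)$; mean costs $c(x,a)$.
>
> **For** $t=1,\dots,T$:
> 1. The learner sees $x_t\sim\nu$, independent of the past, and picks $a_t\in\mathcal A$.
> 2. A pair $(r_t,c_t)\in[0,1]\times[-1,1]^d$ is drawn from a law depending only on $(x_t,a_t)$, with means $r(x_t,a_t)$ and $c(x_t,a_t)$. The learner sees $r_t$ only.
> 3. The learner may request an *audit*, which reveals $c_1+\dots+c_t$.
>
> **Aim:** a large total reward, $\sum_{t\le T}c_t\le TB$, and few audits.

**Overview of earlier work.** CBwK goes back to Badanidiyuru et al. (2014), and its linear version to Agrawal and Devanur (2016). Chzhen et al. (2023) handled signed costs and constraints $TB$ of order $\sqrt T$, up to logarithms, in order to equalize spending between groups. Their strategy estimates costs from individual observations. It finds the scale of $\lambda^\star$ by a doubling trick, which checks the cumulative cost after every round. They point out that their fairness example is limited to learners who know each person's group.

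**Overview of our contributions.**

**1.** We obtain their form of guarantee from $O(p\log T/\log\log T)$ audits. When $\|\lambda^\star\|$ is bounded, the same strategy uses $O(p\log\log T)$ audits (Theorem 1). In the fairness example, it is never given anyone's group.

**2.** We prove a matching lower bound, jointly in the horizon, the dimension, the size of the constraints, and the dual norm (Theorem 2).

**3.** We show that the search for the scale of $\lambda^\star$ is inherently sequential. It takes $\Omega(\log\|\lambda^\star\|/\log\log T)$ rounds of feedback, even if each one reveals all past costs.

### 1.1 Detailed comparison to the literature

**Constrained contextual bandits: every cost is observed.** Guo and Liu (2025) treat budgets of order $\sqrt T$ without knowing the feasibility margin. Slivkins et al. (2024) and Sarkar and Sinha (2026) reduce constrained problems to regression. Guo et al. (2025) and Ben Yahmed (2026) obtain $\widetilde O(\sqrt T)$ regret and violation without Slater's condition. All of them feed each $c_t$ to an estimator. We know of no earlier guarantee under the feedback of Box A.

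**Limited adaptivity: outcomes arrive late, but one by one.** Order $\log\log T$ batches suffice for stochastic bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016). They also suffice for linear bandits with stochastic contexts (Ruan et al., 2021). For *adversarial* contexts, Ruan et al. show that nearly $p\log T$ policy switches are needed. Our second term resembles their bound, but it arises with no contexts at all: the constraint creates it.

Simchi-Levi and Xu (2023) show that $K$-armed bandits need order $K\log\log T$ changes of action, and Simchi-Levi et al. (2019) study such limits with knapsacks. These lower bounds do not apply here, because our learner may mix all actions between two audits.

**Aggregated feedback and hidden groups.** Pike-Burke et al. (2018) and Efroni et al. (2021) learn from sums of rewards, but receive one sum in every round or episode. Group-blind fair classifiers, such as those of Hou and Zhang (2024), are trained on individual group labels.

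**Tools that we borrow.** The dual update and the doubling trick come from Chzhen et al. (2023). Confidence ellipsoids and determinant counting come from Abbasi-Yadkori et al. (2011). Optimism along $2p$ directions is due to Dani et al. (2008), and optimistic selection among base learners appears in Abbasi-Yadkori et al. (2020). Bounding the information in a measurement by its signal-to-noise ratio is standard in sparse recovery (e.g., Price and Woodruff, 2013).

### 1.2 Outline

Section 2 states the target guarantee and the fairness example. Section 3 presents the strategy and its analysis. Section 4 gives the lower bounds and the limitations. Complete proofs are in Appendices A and B.

## 2 Target guarantee, and motivating example

A policy $\pi$ maps contexts to distributions over $\mathcal A$. We write $r(\pi)$ and $c(\pi)$ for its mean reward and mean cost under $\nu$. Vector inequalities are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. Define
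$$
\operatorname{opt}(B)=\sup\{r(\pi):c(\pi)\le B\},\qquad R_T=T\operatorname{opt}(B)-\sum_{t\le T}r_t .
$$

Fix an *overhead* $A\ge1$, and put $b=A/\sqrt T$ and $B'=B-b\mathbf 1$. An instance is *admissible* if $B\ge2b\mathbf 1$ and some policy satisfies $c(\pi)\le B-2b\mathbf 1$. By strong duality (Chzhen et al., 2023, Appendix A), there is then $\lambda^\star\ge0$ such that
$$
r(\pi)\le\operatorname{opt}(B')+\langle\lambda^\star,\,c(\pi)-B'\rangle\qquad\text{for all }\pi. \tag{1}
$$
Let $\Lambda^\star=\|\lambda^\star\|_1$. Inequality (1) implies
$$
\operatorname{opt}(B)\le\operatorname{opt}(B')+b\Lambda^\star,\qquad b\Lambda^\star\le\operatorname{opt}(B')-\operatorname{opt}(B-2b\mathbf 1)\le1. \tag{2}
$$
Our target on admissible instances is
$$
\sum_{t\le T}c_t\le TB\qquad\text{and}\qquad R_T\le2(1+\Lambda^\star)A\sqrt T. \tag{G}
$$
With $A$ poly-logarithmic in $T$, this is the form of Theorem 1 of Chzhen et al. (2023).

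### 2.1 Modeling of costs and rewards

**Assumption 1.** We have $c(x,a)=\Theta\varphi(x,a)$, where $\varphi(x,a)\in\mathbb R^p$ is known and $\|\varphi(x,a)\|\le1$. The rows of the unknown matrix $\Theta$ lie in a known closed convex set $\mathcal C$. Every $\theta\in\mathcal C$ satisfies $\|\theta\|\le\sqrt p$ and $\sup_{x,a}|\langle\theta,\varphi(x,a)\rangle|\le1$.

We write $z(\pi)$ for the mean feature vector of $\pi$, so that $c(\pi)=\Theta z(\pi)$.

**Assumption 2.** Given $\delta\in(0,1)$, functions $\hat r_t:\mathcal X\times\mathcal A\to[0,1]$ can be built from $(x_s,a_s,r_s)_{s\le t}$ with the following property, for a known $\beta$. Whatever the strategy, with probability at least $1-\delta/2$,
$$
\hat r_t\ge r\ \text{ for all }t\ge 0,\qquad\text{and}\qquad\sum_{t\le T}(\hat r_{t-1}-r)(x_t,a_t)\le\beta\sqrt T .
$$

The reward part of Assumption 2 of Chzhen et al. (2023) gives this with $\beta=O(\ln(T/\delta))$. It covers linear and logistic rewards.

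### 2.2 Motivating example: equal spending between unobserved groups

Person $t$ belongs to a hidden group $g_t$, and the group proportions $m_g$ are known. Action $a$ spends a known amount $s(x,a)\in[0,1]$. Given a budget $B_{\rm total}$ and a tolerance $\tau$, Chzhen et al. (2023) encode equal average spending by
$$
c_t=s(x_t,a_t)\Big(1,\ \big(\pm(\mathbb 1_{\{g_t=g\}}-m_g)\big)_g\Big),\qquad B=\big(B_{\rm total},\,(m_g\tau,m_g\tau)_g\big).
$$
Whenever something is spent, observing $c_t$ discloses $g_t$. An audit only reports the total spent so far on each group, which a third party can compute.

Suppose that $\mathbb P(g_t=g\mid x_t)$ depends, in an unknown way, only on which of $p$ districts the person lives in. Assumption 1 then holds with $\mathcal C=[-1,1]^p$, taking $\varphi(x,a)$ to be $s(x,a)$ times the indicator vector of the district. Rewards may still depend on the whole context. If some action spends nothing and $B_{\rm total}\ge2b$, the instance is admissible for every $\tau\ge2b/\min_gm_g$.

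## 3 A dual strategy with replays

Two audits measure $\Theta$ along a single vector: the sum of the features played between them. Pointwise confidence intervals for $c(x,a)$ therefore need not shrink. Moreover, exploration in opposite directions cancels out in that sum.

We run $2p$ copies of a dual strategy, each with a bonus for exploring in one direction, and we select among them optimistically. Once a copy has accumulated a feature sum whose cost is too uncertain, we *replay* its policies on fresh contexts, between two audits. The replay reproduces this sum without interference from the other copies.

The parameters are
$$
L=\ln\frac{50dp^2T^2}{\delta},\qquad \alpha=3p\sqrt{dL},\qquad S=\frac{A\sqrt T}{500p^2L\alpha},\qquad E=\alpha S,\qquad \gamma=\frac1{16E}.
$$
For a matrix $V\succeq I$, let $\mathcal E$ consist of the $p$ columns of $V^{-1/2}$ and their negatives. Define the norm $\omega(z)=\max_{e\in\mathcal E}\langle e,z\rangle$. It satisfies $\omega(z)\le\|z\|$ and $\omega(z)\le\|z\|_{V^{-1}}\le\sqrt p\,\omega(z)$.

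> **Box B: Projected gradient descent with replays**
>
> **Initialization:** a scale $\Lambda=\Lambda_0\ge1$; $V=I$; any $\hat\Theta$ with rows in $\mathcal C$.
>
> **Start of a phase:** for each $e\in\mathcal E$, create a copy with $n_e=0$, $Q_e=0$, $Z_e=0$, $\lambda_e=0$.
>
> **In each round $t$ of the phase:**
> 1. Select the copy $e$ with the largest index $(Q_e+E)/n_e$, read as $+\infty$ if $n_e=0$.
> 2. Play $a_t=\pi_t(x_t)$, where $\pi_t(x)$ maximizes over $a$
> $$\ell_t(x,a)=\hat r_{t-1}(x,a)/\Lambda-\langle\lambda_e,\hat\Theta\varphi(x,a)-B'\rangle+2\alpha\langle e,\varphi(x,a)\rangle .$$
> 3. Let $\varphi_t=\varphi(x_t,a_t)$. Add $1$ to $n_e$, add $\ell_t(x_t,a_t)$ to $Q_e$, and add $\varphi_t$ to $Z_e$. Set $\lambda_e\leftarrow\big(\lambda_e+\gamma(\hat\Theta\varphi_t-B')\big)_+$.
> 4. If $\|\lambda_e\|>1$, double $\Lambda$ and start a new phase.
> 5. Otherwise, if $\omega(Z_e)\ge S$: request an audit, play the $n=n_e$ policies of copy $e$ again in order, and request a second audit. Let $Z'$ and $Y$ be the total feature vector and total cost of the replay. Add $Z'Z'^\top/n$ to $V$, update $\hat\Theta$, and start a new phase.

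To update $\hat\Theta$, form the ridge estimate $\big(\sum YZ'^\top/n\big)V^{-1}$, where the sum is over completed replays. Then project each row onto $\mathcal C$ in the norm $\|\cdot\|_V$. The strategy stops at round $T$, even in the middle of a replay.

Throughout this section, Assumptions 1 and 2 hold, the instance is admissible, and
$$
A\ge A_0^2,\qquad\text{where}\quad A_0=500p^2L\alpha\big(3\sqrt{2pL}+\beta\big).
$$

### 3.1 Analysis of a phase

Consider a list of $n$ policies, with uniform mixture $\bar\pi$. Its excess reward and its violation are
$$
\mathrm{rew}=n\big(r(\bar\pi)-\operatorname{opt}(B')\big),\qquad \mathrm{vio}=n\big\|(c(\bar\pi)-B')_+\big\| .
$$
The uncertainty that remains about good policies during a phase is measured by
$$
U=\sup_\pi\left\{\frac{r(\pi)-\operatorname{opt}(B')}{\Lambda}-\big\|(c(\pi)-B')_+\big\|+\alpha\,\omega(z(\pi))\right\}\ \ge0 .
$$
Let $\bar\Lambda=\max\{\Lambda_0,14\Lambda^\star\}$ and $\kappa=\bar\Lambda/\Lambda_0$.

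**Lemma 1.** *With probability at least $1-\delta$, the following holds at all times. We have $\Lambda\le\bar\Lambda$, and the list of the $n$ policies played so far by any copy satisfies*
$$
\mathrm{rew}\ge-5E\bar\Lambda,\qquad \mathrm{vio}\le19E,\qquad nU\le7\kappa E .
$$

Number the completed replays $k=1,2,\dots$. Let $n_k$ and $Z'_k$ be the length and total feature vector of replay $k$. Let $V_k$ and $\omega_k$ be the matrix and the norm used in its phase.

**Lemma 2.** *On the same event, for all $j\le k$,*
$$
\omega_k(Z'_k)\ge S/3\qquad\text{and}\qquad\omega_j(Z'_k)\le\kappa S\,(25+7n_k/n_j).
$$

The first inequality says that each replay is informative. On its own, it gives $O(p\log T/\log A)$ audits. The second says that later replays were not too uncertain under *earlier* norms. This is what brings the count down to $\log\log T$ when $\kappa$ is small.

### 3.2 Regret, costs, and number of audits

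**Theorem 1.** *With probability at least $1-\delta$, the strategy of Box B ensures*
$$
\sum_{t\le T}c_t\le TB,\qquad R_T\le(\Lambda_0+2\Lambda^\star)A\sqrt T,
$$
*and its number of audits is at most*
$$
27\,p\log_2\frac{\ln T}{\ln A}\;+\;8\,p\,\frac{\ln(1+\Lambda^\star/\Lambda_0)}{\ln A}.
$$
*In particular, it achieves* (G) *when $\Lambda_0=1$.*

The proof is in Appendix A. The cost and regret bounds follow by summing Lemma 1 over copies and replays. To count audits, we sort the replays into classes on which $S^2/(9n_k)$ lies in $[\xi,\xi^2)$, for $\xi=A,A^2,A^4,\dots$. By Lemma 2 and a determinant argument, a class has $O(p+p\ln\kappa/\ln\xi)$ members. The terms in $\kappa$ form a geometric series, so the two parts of the bound add instead of multiplying.

### 3.3 Discussion of the bound

For fixed $p$ and $d$ and poly-logarithmic $A$, the number of audits is of order
$$
p\log\log T+p\,\frac{\log(1+\Lambda^\star/\Lambda_0)}{\log\log T}.
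$$
A learner who knows $1+\Lambda^\star$ up to a constant factor can use it as $\Lambda_0$. This removes the second term and preserves the order of the regret.

Since $\omega(Z_e)\le n_e$, consecutive audits are at least $S\ge\sqrt T$ rounds apart. In Section 2.2, a tolerance $\tau=\widetilde O(T^{-1/2})$ is thus met from reports that each pool at least $\sqrt T$ people.

## 4 Optimality of the number of audits, and limitations

The lower bounds use one constraint, one context, and known deterministic rewards. Strategies may randomize and may choose their audit times adaptively.

**Theorem 2.** *Let $p\ge6$, $2^{33}\le A\le T^{1/36}$, and $1\le\Lambda_{\max}\le\sqrt T/A$. Consider the admissible instances satisfying Assumption 1 with $d=1$, known rewards, and $\Lambda^\star\le\Lambda_{\max}$. Suppose that on each of them, with probability at least $7/8$, a strategy achieves* (G) *using at most $M$ audits. Then*
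$$
M\ge\frac{p-5}{56}\,\log_2\frac{\ln T}{18\ln A}\qquad\text{and}\qquad M\ge\frac{p-5}{16}\left(\frac{\ln\Lambda_{\max}}{36\ln A}-2\right).
$$
*If each audit instead reveals the whole list $c_1,\dots,c_t$, then we still have $M\ge\dfrac{\ln\Lambda_{\max}}{72\ln A}-1$.*

By (2), the choice $\Lambda_{\max}=\sqrt T/A$ covers all admissible instances. The first bound is at least $(p-5)/56$, so it absorbs the additive constant in the second. Together with Theorem 1, this gives the following.

**Corollary 1.** *Assume in addition that $A\ge A_0^2$, with $A_0$ computed for $d=1$, $\beta=0$, and $\delta=1/8$. Up to universal constant factors, the least achievable $M$ is*
$$
p\,\ln\frac{\ln T}{\ln A}+p\,\frac{\ln(1+\Lambda_{\max})}{\ln A}.
$$

Equivalently, fix $M$ to be a large multiple of $p$ and let $T$ grow. The smallest attainable scale $A\sqrt T$ is then
$$
T^{1/2+2^{-\Theta(M/p)}}\ \text{ for bounded }\Lambda^\star,\qquad\qquad T^{1/2+\Theta(p/M)}\ \text{ in general}.
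$$

Theorem 2 also covers strategies that bound both regret and violation by $A\sqrt T$ on all feasible instances, which is the type of guarantee in Guo et al. (2025). Indeed, by (2), such a strategy achieves (G) when run with constraints $B'$.

**Structure of the proof.** The cost is a Bregman divergence between the action and a hidden vector $u$. The gradient of its potential takes values in a Cantor set. As a result, a short block of rounds can reveal many digits of $u$, but only shallow ones. A long block reaches deep digits, but the constraint forces its signal to be weak. This yields the first bound.

For the second bound, we add a ladder of actions whose higher rungs are more informative and much less rewarding. The regret requirement forbids heavy use of high rungs until the lower ones are ruled out. Ruling out a rung means playing it for a long time, which requires a new layer of digits of $u$. Each layer takes $\Omega(p)$ audits. Appendix B gives the details.

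**Limitation 1: Linear costs.** We use the fact that a total cost depends on the play only through its total feature vector. Logistic costs are not covered.

**Limitation 2: Constants.** Neither the numerical constants nor the powers of $p$ and $L$ in $A_0$ are optimized. The results describe orders of magnitude and do not give a practical tuning.

**Limitation 3: Worst-case instances.** The lower bounds use large action sets. Special models, including that of Section 2.2, might need fewer audits.

## A Proofs of Lemmas 1 and 2, and of Theorem 1

The definitions and the condition $A\ge A_0^2$ give
$$
\alpha\ge5\sqrt{dp},\qquad S\ge(3\sqrt{2pL}+\beta)\sqrt T\ge8,\qquad \frac{S^2}{9T}\ge A\ge(500pL)^2 . \tag{3}
$$
In a replay round $t$, we also write $\pi_t$ for the policy played. In every round, $\pi_t$ is fixed before $x_t$ is drawn.

### A.1 The favorable event

**Estimation of $\Theta$.** We use Theorem 2 of Abbasi-Yadkori et al. (2011), which reads as follows. Let $y_k=\langle\theta,X_k\rangle+\eta_k$, with $X_k$ predictable and $\eta_k$ conditionally 1-sub-Gaussian, and let $V=I+\sum X_kX_k^\top$. With probability at least $1-e^{-L}$, at all times, the ridge estimate is within $\|\theta\|+\sqrt{2L+\ln\det V}$ of $\theta$ in the norm $\|\cdot\|_V$.

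The policies of a replay are fixed in advance. Given the earlier history and the contexts of the replay, its costs are therefore independent. So the theorem applies to each row of $\Theta$, with $X_k=Z'_k/\sqrt{n_k}$ and with the total cost divided by $\sqrt{n_k}$ as response.

We have $V\preceq(1+T)I$, so $\ln\det V\le pL/2$. Projection onto $\mathcal C$ does not increase the error. Each row thus has error at most $3\sqrt{pL}$. Except with probability $de^{-L}$, in every phase,
$$
\|(\hat\Theta-\Theta)z\|\le\alpha\,\omega(z)\qquad\text{for all }z\in\mathbb R^p. \tag{4}
$$
The initial estimate also satisfies (4), because $\mathcal C$ has diameter at most $2\sqrt p$.

**Deviations.** A *run* is the set of rounds played so far by one copy or by one replay. It is identified by the first round of its phase, the current round, and one of $2p+1$ labels. Whether a round belongs to a run is known before its context is drawn. A selected copy has $\|\lambda_e\|\le1$, so $|\ell_t|\le1+2\sqrt d+2\alpha\le3\alpha$.

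By the Hoeffding–Azuma inequality, a sum of at most $T$ terms in $[-1,1]$ is within $\sqrt{2TL}$ of the sum of their conditional means, except with probability $2e^{-L}$. Apply this in every run to $\ell_t(x_t,a_t)/(3\alpha)$, to $r(x_t,a_t)$, and to each coordinate of $\varphi_t$. For a run of length $n$ with mixture $\bar\pi$, (3) gives
$$
\Big|\sum r(x_t,a_t)-n\,r(\bar\pi)\Big|\le\frac S3,\qquad\Big\|\sum\varphi_t-n\,z(\bar\pi)\Big\|\le\frac S3. \tag{5}
$$
For a copy $e$, we also get
$$
Q_e\ge\sum\mathbb E_{x\sim\nu}\Big[\max_a\ell_t(x,a)\Big]-E. \tag{6}
$$
In the same way, $\sum_{t\le T}(r_t-r(\pi_t))$ and each coordinate of $\sum_{t\le T}(c_t-c(\pi_t))$ are at most $S/3$ in absolute value.

The total failure probability, including that of (4), is at most
$$
\big(2(2p+1)(p+2)T^2+2(d+1)+d\big)e^{-L}\le\delta/2 .
$$
We intersect these events with that of Assumption 2, and work on the intersection from now on.

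### A.2 Proof of Lemma 1

Fix a copy, with current state $(n,Q,Z,\lambda)$ and $n\ge1$. The stopping rules ensure $\omega(Z)\le S+1$ and $\|\lambda\|\le1+2\sqrt d\,\gamma$.

**Step 1: Violation.** The dual update gives $(\hat\Theta Z-nB')_+\le\lambda/\gamma$. By (4), (5), and $\|\Theta\|_{\rm op}\le\sqrt{dp}$,
$$
\mathrm{vio}\le\frac{\|\lambda\|}{\gamma}+\alpha(S+1)+\sqrt{dp}\,\frac S3\le19E .
$$

**Step 2: Lower bound on $Q$.** Fix a policy $\pi$, and let $e^\star$ attain $\omega(z(\pi))$. Whenever copy $e^\star$ is selected, its dual variable is non-negative and has norm at most 1. Using $\hat r_{t-1}\ge r$ and (4), we get in those rounds
$$
\mathbb E_{x\sim\nu}\Big[\max_a\ell_t(x,a)\Big]\ge\frac{r(\pi)}\Lambda-\|(c(\pi)-B')_+\|+\alpha\,\omega(z(\pi)).
$$
By (6), the index of $e^\star$ never falls below the right-hand side. Since $\pi$ is arbitrary, the selected copy always has index at least $U+\operatorname{opt}(B')/\Lambda$. This quantity is at most $1+\alpha\le2\alpha$.

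Apply this fact just before the latest round of our copy. That round adds at least $-3\alpha$ to $Q$. Hence
$$
Q\ge n\big(U+\operatorname{opt}(B')/\Lambda\big)-E-5\alpha .
$$

**Step 3: Upper bound on $Q$.** Write $\lambda_{(t)}$ for the dual variable used in round $t$. Each update increases its squared norm by at most $2\gamma\langle\lambda_{(t)},\hat\Theta\varphi_t-B'\rangle+4d\gamma^2$. Summing over the rounds of the copy, and using $E^2\ge dT$,
$$
\sum\langle\lambda_{(t)},\hat\Theta\varphi_t-B'\rangle\ge\frac{\|\lambda\|^2}{2\gamma}-2d\gamma T\ge8E\|\lambda\|^2-\frac E8 .
$$
By Assumption 2, (5), and $\Lambda\ge1$,
$$
Q\le\frac{n\,r(\bar\pi)}{\Lambda}+\frac S3+\beta\sqrt T-8E\|\lambda\|^2+\frac E8+2\alpha(S+1).
$$

**Step 4: Conclusion.** Steps 2 and 3, together with (3), give
$$
nU+8E\|\lambda\|^2\le\frac{\mathrm{rew}}\Lambda+5E. \tag{7}
$$
By (1) and Step 1, $\mathrm{rew}\le\Lambda^\star\,\mathrm{vio}\le19E\Lambda^\star$. If $\|\lambda\|>1$, then (7) and $U\ge0$ force $\Lambda<7\Lambda^\star$. Doubling therefore never takes $\Lambda$ above $14\Lambda^\star$, and $\Lambda\le\bar\Lambda$.

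Finally, (7) yields $\mathrm{rew}\ge-5E\bar\Lambda$ and $nU\le(19\Lambda^\star/\Lambda_0+5)E\le7\kappa E$. ∎

### A.3 Proof of Lemma 2

Replay $k$ and the copy that it repeats have the same mixture $\bar\pi_k$. By (5), their feature sums differ by at most $2S/3$ in norm. The stopping rule then gives $\omega_k(Z'_k)\ge S/3$.

Let $U_j$ and $\Lambda_j\ge\Lambda_0$ be the values of $U$ and $\Lambda$ in the phase of replay $j$. Use $\bar\pi_k$ in the supremum defining $U_j$, and apply Lemma 1 to both replayed copies:
$$
\alpha\,n_k\,\omega_j(z(\bar\pi_k))\le n_kU_j-\frac{\mathrm{rew}_k}{\Lambda_j}+\mathrm{vio}_k\le E\Big(7\kappa\frac{n_k}{n_j}+5\kappa+19\Big).
$$
Divide by $\alpha$ and add the deviation $S/3$ from (5). ∎

### A.4 Proof of Theorem 1

**Step 1: A crude count of phases.** Put $\xi_k=S^2/(9n_k)$. Since $S\le n_k\le T$, (3) gives $A\le\xi_k\le T$. By Lemma 2,
$$
\|Z'_k\|^2_{V_k^{-1}}/n_k\ge\xi_k. \tag{8}
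$$
Each completed replay thus increases $\ln\det V$ by at least 1, so there are at most $pL/2$ of them. By Lemma 1 and (2), there are at most $\log_2(14\sqrt T)\le L$ doublings. There are therefore at most $2pL$ phases, and at most $6p^2L$ copies and replays in total.

**Step 2: Costs and regret.** The quantities $\mathrm{rew}$ and $\mathrm{vio}$ depend only on a list of policies. Their bounds in Lemma 1 therefore hold for replays too, including an unfinished one. Summing these bounds, and using $500p^2LE=Tb$, we get
$$
\sum_{t\le T}c_t\le TB'+(114p^2LE+S/3)\mathbf 1\le TB .
$$
With (2), we also get
$$
R_T\le Tb\Lambda^\star+30p^2LE\bar\Lambda+S/3\le(\Lambda_0+2\Lambda^\star)\,Tb .
$$

**Step 3: A sharp count of replays.** Fix $\xi=A^{2^i}$ with $i\ge0$. Consider the $m$ replays with $\xi\le\xi_k<\xi^2$, and let $j$ be the first of them. Within this class, $n_k/n_j\le\xi$. Lemma 2 and (3) give
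$$
\|Z'_k\|^2_{V_j^{-1}}/n_k\le p\,(32\kappa\xi)^2\cdot9\xi_k\le\kappa^2\xi^5 .
$$
Starting from $V_j$, add the matrices $Z'_kZ_k'^\top/n_k$ of this class in order, and call the result $\widetilde V$. Just before term $k$ is added, the current matrix is dominated by $V_k$. By (8), each addition multiplies the determinant by at least $\xi$. Since $m\le pL/2\le\xi-1$,
$$
\xi^m\le\frac{\det\widetilde V}{\det V_j}\le(1+m\kappa^2\xi^5)^p\le(\kappa^2\xi^6)^p .
$$
Thus $m\le6p+2p\ln\kappa/(2^i\ln A)$.

Admissibility implies $A\le\sqrt T$. Hence there are at most $1+\log_2(\ln T/\ln A)\le2\log_2(\ln T/\ln A)$ non-empty classes. The number $K$ of completed replays satisfies
$$
K\le12p\log_2\frac{\ln T}{\ln A}+4p\,\frac{\ln\kappa}{\ln A}.
$$
There are at most $2K+1$ audits. The stated bound follows from $\ln\kappa\le\ln14+\ln(1+\Lambda^\star/\Lambda_0)$ and $\ln14\le(\ln A)/4$. ∎

## B Proof of Theorem 2

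Let $q=p-5$, $B=2b$, and $\Delta=Tb=A\sqrt T$. Note that $b\le A^{-17}$. We take $\mathcal C$ to be the unit ball, and pad features with zeros where needed.

Every instance below has costs in $\{-1,1\}$, with means in $[0,1/2]$. Each has an action of mean cost zero, and is therefore admissible.

We may assume that the strategy never requests more than $M$ audits, by letting it play arbitrarily instead. We call its internal randomness the *seed*. A play is *successful* if (G) holds and the sum of the mean costs of its actions is at most $3\Delta$. By the Hoeffding–Azuma inequality, success has probability at least $7/8-e^{-A^2/2}\ge4/5$.

### B.1 A divergence and two information inequalities

For $s\in[0,1)$, write $s=\sum_m\epsilon_m2^{-m}$ in binary, using the terminating expansion when there is one. Define the increasing function $h(s)=\sum_m\epsilon_m4^{-m}\in[0,1/3]$.

If $s$ and $s'$ share their first $k$ digits, then $|h(s)-h(s')|\le4^{-k}$. If they first differ at digit $m$, then $|h(s)-h(s')|\ge\frac23\,4^{-m}\ge|s-s'|^2/6$.

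For $w,u\in[0,1)^q$, write $|w-u|=\frac1q\sum_l|w_l-u_l|$. Let $[u]_k$ denote the first $k$ digits of all coordinates of $u$. Define
$$
D(w,u)=\frac1q\sum_{l=1}^q\int_{u_l}^{w_l}\big(h(s)-h(u_l)\big)\,ds\ \in[0,1/3].
$$
We use two properties:
$$
D(w,u)\ge\frac{|w-u|^3}{18},\qquad\qquad D(w,u')-D(w,u)\le4^{-k}|w-u'|\quad\text{if }[u]_k=[u']_k. \tag{9}
$$
The first follows from integrating the lower bound on the increments of $h$ and applying Jensen's inequality. The second follows from $D(u',u)\ge0$ and the identity
$$
D(w,u)=D(w,u')+D(u',u)+\frac1q\sum_l\big(h(u'_l)-h(u_l)\big)(w_l-u'_l).
$$

The divergence fits a linear model. With $H(s)=\int_0^sh$, we have $D(w,u)=\langle\theta_0(u),\varphi_0(w)\rangle$, where
$$
\varphi_0(w)=\Big(\tfrac1q\textstyle\sum_lH(w_l),\ \tfrac{w}{\sqrt q},\ 1\Big),\qquad
\theta_0(u)=\Big(1,\ -\tfrac{(h(u_l))_l}{\sqrt q},\ \tfrac1q\textstyle\sum_l\big(u_lh(u_l)-H(u_l)\big)\Big).
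$$
Both vectors lie in $\mathbb R^{q+2}$ and have norm at most 2.

**A common framework.** In both constructions, $u$ is uniform on the grid $\Gamma_N=\{0,2^{-N},\dots,1-2^{-N}\}^q$. The action of round $t$ has mean cost $o_t+\sigma_tD(w_t,u)$, where $o_t\ge0$, $\sigma_t\ge0$, and $w_t$ are determined by the action.

A *block* is the set of rounds covered by an audit and not by the previous one. Its length $n$ and its actions are determined by the seed and the earlier answers. Let $\mu(u)$ be the sum of its mean costs.

We *censor* the answers. The answer $Y_m$ to audit $m$ is the total cost of its block if $\mu(u)\le3\Delta$. Otherwise it is a symbol $\bot$, and the transcript ends. Successful plays are never censored.

Transcripts include the seed. We write $I_m$ for mutual information, in nats, under the conditional law given the seed and the answers before audit $m$.

**Lemma 3 (information in one audit).** *For every $k\ge0$, with sums taken over the block,*
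$$
I_m(u;Y_m)\le\ln\Big(1+\frac{3\Delta}{\sqrt n}\Big)+4,\qquad
I_m\big(u;Y_m\,\big|\,[u]_k\big)\le\ln\Big(1+\frac{4^{1-k}\Delta^{1/3}(\sum\sigma_t)^{2/3}}{\sqrt n}\Big)+4 .
$$

*Proof.* Suppose that the uncensored values of $\mu(u)$ lie in an interval $[\mu_0,\mu_0+\rho]$. Put $s=\rho+\sqrt n$. Let $P_0$ give mass $1/2$ to $\bot$, and spread the rest over the integers proportionally to $e^{-|y-\mu_0|/s}$. Then $P_0(y)\ge e^{-|y-\mu_0|/s}/(6s)$.

Given $u$, the number of $+1$ costs is a sum of independent Bernoulli variables with variances at least $3/16$. Its characteristic function has modulus at most $\exp(-3nx^2/(8\pi^2))$ for $|x|\le\pi$. By Fourier inversion, its atoms have mass at most $2/\sqrt n$.

For an uncensored $u$, we also have $\mathbb E|Y_m-\mu_0|\le s$. So the Kullback–Leibler divergence from the law of $Y_m$ given $u$ to $P_0$ is at most
$$
\ln(12s/\sqrt n)+1\le\ln(1+\rho/\sqrt n)+4 .
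$$
For a censored $u$, it equals $\ln2$. Mutual information is at most the largest of these divergences.

The first claim follows with $\rho=3\Delta$. For the second, take uncensored $u,u'$ with $[u]_k=[u']_k$. By (9), $\sum\sigma_t|w_t-u'|^3\le54\Delta$. Then (9) and Hölder's inequality give
$$
\mu(u')-\mu(u)\le4^{-k}\sum\sigma_t|w_t-u'|\le4^{1-k}\Delta^{1/3}\Big(\sum\sigma_t\Big)^{2/3}.
$$
We take the last expression as $\rho$. ∎

**Lemma 4 (information needed).** *Let $\mathcal T$ be a transcript and let $k\le N$. Suppose that some function $\hat w$ of $\mathcal T$ satisfies $\mathbb P(|\hat w-u|\le2^{-k})\ge1/2$. If $k'\ge0$ and $k'+33\le k''\le k$, then*
$$
I\big([u]_{k''};\mathcal T\,\big|\,[u]_{k'}\big)\ge q(k''-k')/4 .
$$

*Proof.* On the stated event, the integer vectors $\lfloor2^ku\rfloor$ and $\lfloor2^k\hat w\rfloor$ are at $\ell_1$-distance at most $2q$. This leaves at most $4^q\sum_{y\in\mathbb Z^q}2^{-\|y\|_1}=12^q$ possibilities for $[u]_k$.

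Put $s=k''-k'$. The digits in positions $k'+1,\dots,k''$ are independent of $[u]_{k'}$ and have entropy $qs\ln2$. Condition on whether the event occurs. Their entropy given $\mathcal T$ is then at most $\ln2+q\ln12+\frac12qs\ln2$. The information is thus at least $q(\frac s2\ln2-\ln24)\ge qs/4$. ∎

**Adding up layers.** Call an interval $(k',k'']$ of digit positions a *layer*. By the chain rule, the information in Lemma 4 is the expected sum, over the audits in $\mathcal T$, of the *contributions* $I_m([u]_{k''};Y_m\mid[u]_{k'})$. This remains true for an initial segment of the transcript, provided that the inclusion of each audit is decided before its answer is seen.

The chain rule also bounds the contributions of one audit to disjoint layers. If all these layers lie beyond position $k$, the contributions sum to at most $I_m(u;Y_m\mid[u]_k)$.

### B.2 Proof of the first bound

**Step 1: Instances.** Let $N=\lfloor\frac13\log_2\Delta\rfloor$. The actions are the points $w\in\Gamma_N$. Every reward equals 1, and the mean cost is $D(w,u)/4$. Assumption 1 holds with features $\varphi_0/2$ and parameter $\theta_0/2$. By (2), $\Lambda^\star=0$.

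**Step 2: Information needed.** Let $\hat w$ be the average of the $T$ actions, and put $g_0=2\lceil\log_2A\rceil$. On a successful play, (9) and Jensen's inequality give
$$
|\hat w-u|\le6b^{1/3}=6A^{2/3}\Delta^{-1/3}\le2^{-(N-g_0/2)} .
$$
Consider the disjoint layers $(N-g,\,N-g/2]$ for $g=g_0,2g_0,4g_0,\dots$ with $g\le N$. Their number $J$ satisfies
$$
J\ge\log_2\frac N{g_0}\ge\log_2\frac{\ln T}{18\ln A}.
$$
By Lemma 4, the transcript carries at least $qg/8$ nats about layer $g$. Give this layer weight $1/g$. The total weighted information is at least $qJ/8$.

**Step 3: Information available.** Consider an audit whose block has length $n$. Let $\chi=\log_2(\Delta/\sqrt n)$, so that $\chi\ge\log_2A\ge33$. By Lemma 3, $I_m(u;Y_m)\le\chi$. The layers with $g>\chi/6$ thus receive a weighted contribution of at most 6.

For $g\le\chi/6$, we use $4^{-N}\le4\Delta^{-2/3}$ and $\sum\sigma_t\le n$. Lemma 3 gives
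$$
I_m\big(u;Y_m\,\big|\,[u]_{N-g}\big)\le\ln\big(1+16\cdot2^{2g-\chi/3}\big)+4\le7 .
$$
Apply this with the largest such $g$. The remaining layers then receive a weighted contribution of at most $7/g_0\le1$.

Each audit contributes at most 7, so $7M\ge qJ/8$. This is the first bound. ∎

### B.3 Proof of the second and third bounds

**Step 1: Instances.** Let $k=\lceil2\log_2A\rceil$ and $G=2^k\in[A^2,A^3]$. Put
$$
J=\Big\lfloor\frac{\ln\Lambda_{\max}}{12\ln G}\Big\rfloor\ge\frac{\ln\Lambda_{\max}}{36\ln A}-1,\qquad N=kJ .
$$
Both claims are trivial if $J\le1$, so assume $J\ge2$. Note that $bG^{12J}\le1$.

An action is a pair $(i,w)$, with a *rung* $i\in\{1,\dots,J\}$ and a point $w\in\Gamma_N$. Its reward is $1-bG^{12i}$. Instances are indexed by pairs $(j,u)$ in the same set. In instance $(j,u)$, action $(i,w)$ has mean cost
$$
8b\Big[(1-G^{i-j})^2+G^{3i}D(w,u)\Big].
$$
This lies in $[0,16b^{3/4}]\subset[0,1/2]$ and vanishes at $(i,w)=(j,u)$. It is the inner product of
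$$
\sqrt{8b}\,\big(1,\,G^i,\,G^{2i},\,G^{3i}\varphi_0(w)\big)\qquad\text{and}\qquad\sqrt{8b}\,\big(1,\,-2G^{-j},\,G^{-2j},\,\theta_0(u)\big).
$$
These vectors lie in $\mathbb R^p$. Their squared norms are at most $56\sqrt b$ and $80b$, so Assumption 1 holds. By (2), $\Lambda^\star\le G^{12j}\le\Lambda_{\max}$.

**Step 2: Consequences of success.** Let $i_t$ be the rung played in round $t$. Let $N_{j,t}$ count the plays of rung $j$ up to round $t$. Define
$$
W_t=\sum_{s\le t}G^{12i_s},\qquad \overline W_j=5TG^{12j}.
$$
In instance $(j,u)$, we have $\operatorname{opt}(B)\ge1-bG^{12j}$, and every rung other than $j$ has mean cost at least $6b$. The regret and cost bounds of a successful play therefore give
$$
W_T\le\overline W_j\qquad\text{and}\qquad N_{j,T}\ge T/2. \tag{10}
$$

**Step 3: The rungs must be climbed in order.** Let $\tau_j$ be the first round $t$ with $N_{j,t}\ge T/G^2$ or $W_t>\overline W_j$, and let $\tau_j=T+1$ if there is none. Whether $t<\tau_j$ is decided before $c_t$ is drawn. Let $\mathcal F_j$ be the $\sigma$-algebra generated by the seed and the costs of the rounds $t<\tau_j$.

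The mean costs of instances $(j,u)$ and $(J,u)$ differ by at most

- $16b/G$ on rungs $i<j$;
- $8b$ on rung $j$;
- $8bG^{2(i-j)}$ on rungs $i>j$.

Before $\tau_j$, rung $j$ is played fewer than $T/G^2$ times, and
$$
\sum_{t<\tau_j,\ i_t>j}G^{4(i_t-j)}\le G^{-8-12j}\,\overline W_j\le T/G^2 .
$$
For signs with means $\mu,\mu'\in[0,1/2]$, the Kullback–Leibler divergence is at most $\frac43(\mu-\mu')^2$. By the chain rule, the divergence between the two instances on $\mathcal F_j$ is at most
$$
\tfrac43\cdot64b^2\cdot6T/G^2=512A^2/G^2 .
$$
Pinsker's inequality gives
$$
\big|\mathbb P_{j,u}(F)-\mathbb P_{J,u}(F)\big|\le16/A\qquad\text{for all }F\in\mathcal F_j. \tag{11}
$$

The event $F_j=\{\tau_j\le T,\ W_{\tau_j}\le\overline W_j\}$ belongs to $\mathcal F_j$. By (10), it contains the successful plays of instance $(j,u)$. Therefore
$$
\mathbb P_{J,u}(F_j\text{ and success})\ge\tfrac35-\tfrac{16}A\ge\tfrac12. \tag{12}
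$$

**Step 4: Information needed.** We now work in instance $(J,u)$, with $u$ uniform. Let $\mathcal T_j$ be the initial segment of the transcript made of the audits held at times $t$ with $W_t\le\overline W_j$.

On the event in (12), $\mathcal T_j$ determines all actions up to round $\tau_j$. At least $T/G^2$ of them are on rung $j$. Let $\hat w_j$ be the average of their points $w_t$. By (9),
$$
8bG^{3j}\,\frac{T}{G^2}\,\frac{|\hat w_j-u|^3}{18}\le3Tb,\qquad\text{so that}\qquad|\hat w_j-u|\le2^{-k(j-1)} .
$$
Lemma 4 gives, for $2\le j\le J$,
$$
I\big([u]_{k(j-1)};\mathcal T_j\,\big|\,[u]_{k(j-2)}\big)\ge qk/4. \tag{13}
$$

**Step 5: Information available.** Consider an audit at time $t$. Let $j_0\in\{2,\dots,J\}$ be the smallest index with $W_t\le\overline W_{j_0}$. This index is known before the answer is seen. The audit belongs to $\mathcal T_j$ exactly when $j\ge j_0$. Its total contribution to the quantities (13) is thus at most $I_m(u;Y_m\mid[u]_{k(j_0-2)})$.

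By Hölder's inequality, over its block,
$$
\sum\sigma_s=8b\sum G^{3i_s}\le8b\,n^{3/4}\,\overline W_{j_0}^{\,1/4}.
$$
Lemma 3 then bounds the contribution by
$$
\ln\big(1+16\cdot5^{1/6}AG^4\big)+4\le5\ln G+4\le4k .
$$
Summing (13) over $j$ gives $4kM\ge(J-1)qk/4$. This is the second bound.

**Step 6: Audits that list all costs.** Steps 1–3 remain valid under this richer feedback. Fix $u$ and $1\le j<J$. Call *window $j$* the set of times $t$ with $\overline W_{j-1}<W_t\le\overline W_j$. Let $F'_j$ be the event that $W_T>\overline W_j$ and no audit is held in window $j$.

Every round with $W_t\le\overline W_{j-1}$ has $N_{j,t}\le5T/G^{12}$, and so precedes $\tau_j$. The seed and the costs of those rounds determine the play up to the first later audit, or up to round $T$ if there is none. Hence $F'_j\in\mathcal F_j$. By (10) and (11), $\mathbb P_{J,u}(F'_j)\le\frac15+\frac{16}A$.

On the other hand, success in instance $(J,u)$ implies $W_T\ge TG^{12J}/2>\overline W_j$. So window $j$ contains an audit with probability at least $1/2$. The $J-1$ windows are disjoint, and therefore $M\ge(J-1)/2$. This is the third bound. ∎
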